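\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{asum}{Assumption}
\newtheorem{Ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}

\title{Synthesizing Functional Data from a Bounded Number\\ of Observations per Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal studies often record each trajectory at only a few times. Generative methods for such data impose a parametric dependence structure, usually a Gaussian copula. We show that low intrinsic dimension can replace this assumption. The law of a random analytic curve of intrinsic dimension $d$ is identified by $J$ observations per curve whenever $J>d$, whatever its copula and covariance rank, and identification can fail at $J=d$. For curves produced by an unknown $\beta$-smooth generator within a given analytic family and observed with noise level $\sigma\ge0$, we determine the minimax rate for recovering the individual trajectories of $n$ subjects. Up to logarithms, it is
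\[
(\sigma+n^{-\beta/d})^{\kappa},\qquad \kappa=\frac{J-d}{J-d+d/\beta}.
\]
Without noise, synthesis at a polynomial Wasserstein rate is possible if and only if $J>d$. Once $J\ge d+d/\{\beta(\beta-1)\}$, the minimax rate in trimmed Wasserstein distance is, up to logarithms, the same as for fully observed curves. The main tool is a sharp stability inequality for evaluating curves at random times, which we prove by the polynomial method of incidence geometry.
\end{abstract}

\noindent{\it Keywords:} Functional data, Generative model, Identifiability, Minimax rate, Polynomial method

\section{Introduction}

In electronic health records and other longitudinal databases, a subject typically contributes a handful of measurements at irregular times. Pooling subjects recovers the mean, the covariance and the marginal distributions of the underlying random function (Yao et al., 2005; Cai and Yuan, 2011). Synthetic data analysis needs more, since a generator must reproduce the joint law of whole trajectories. With $J$ observations per curve, the data reveal at most the $J$-dimensional distributions of this law.

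The usual solution is a parametric model for dependence. Yao et al.\ (2005) predict trajectories under a Gaussian model. Tan and Zhang (2025) proposed Smooth Flow Matching (SFM), which learns arbitrary marginals by a pointwise flow, and proved its Wasserstein consistency under a Gaussian copula. They motivate the copula by the difficulty of learning dependence nonparametrically from sparse data. It is therefore natural to ask when this is possible, how many observations per curve it takes, and what accuracy can be reached.

We study these questions for curves driven by a few latent variables, as in standard generative models (Schreuder et al., 2021; Chae et al., 2023). Such curves may have infinite covariance rank and a copula far from any parametric family. Manifold models for functional data appear in Chen and M\"uller (2012) and Lin and Yao (2021). These methods start from preliminary estimates of the individual curves, which are consistent only as $J\to\infty$.

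Another line of research shows that a $d$-dimensional signal is almost surely determined by more than $d$ \emph{generic} measurements (Wu and Verd\'u, 2010; Bara\'nski et al., 2020), and that generic linear measurements can also identify the signal model (Tachella et al., 2023). H\"older stability for generic projections is studied by Hunt and Kaloshin (1999). For a known analytic model with $d$ parameters, Sontag (2002) showed that $2d+1$ experiments identify the parameter; see also Wieck-Sosa and Shalizi (2026). Evaluations at $J$ times are far from generic, because two distant curves can be tangent to high order and hence nearly equal on long intervals. These tangencies are the main obstacle to a sharp rate.

This article makes three contributions. First, we show that $J$ observations identify every law on analytic curves of Hausdorff dimension less than $J$, and that this threshold is exact. Second, we prove a stability inequality which says that tangencies do not affect the accuracy with which most curves can be recovered. Third, we construct a generator from sparse data and derive minimax rates. Table~\ref{tab} summarizes the noiseless case. In contrast to the classical sparse-to-dense transition (Cai and Yuan, 2011), the thresholds for $J$ do not grow with $n$.

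\begin{table}[htbp]
\centering
\caption{Minimax rates without noise, up to logarithms, where $J^*=d+d/\{\beta(\beta-1)\}$}
\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Observations per curve} & \textbf{Trajectory recovery} & \textbf{Synthesis (trimmed $W_2$)}\\
\hline
$J\le d$ & Inconsistent & No polynomial rate\\
$d<J<J^*$ & $n^{-\kappa\beta/d}$ & Between $n^{-1/d}$ and $n^{-\kappa\beta/d}$\\
$J\ge J^*$ & $n^{-\kappa\beta/d}$ & $n^{-1/d}$\\
Whole curve & Exact & $n^{-1/d}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:id} treats identification and Section~\ref{sec:stab} stability. Section~\ref{sec:gen} presents the generator and its rates, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Identification from Sparse Observations}\label{sec:id}

We write $\|\cdot\|$ for the norm of $\mathcal L^2([0,1])$, $\I$ for indicators, and $x(T)=(x(T_1),\ldots,x(T_J))$ for $T\in[0,1]^J$. A function is analytic on $[0,1]$ if it extends holomorphically to a neighborhood of this interval. Dimensions and diameters of sets of curves refer to $\|\cdot\|$. We fix $B\ge2$. Positive constants $C,c$ may change between occurrences and, unless stated otherwise, depend only on $B,J,d,\beta$.

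\begin{asum}[Sparse Design]\label{as:design}
The curves $X_1,\ldots,X_n$ are independent with law $P$. We observe the records $(T_i,Y_i)$, where
\[
Y_i=X_i(T_i)+\sigma e_i,\qquad e_i\sim\mathcal N(0,I_J).
\]
The vectors $T_i\in[0,1]^J$ have a common density bounded by $B$, all $X_i,T_i,e_i$ are independent, and $\sigma\in[0,1]$ is known.
\end{asum}

The design density may be unknown, and the times of one subject may be dependent.

\begin{Theorem}[Dimension Threshold for Identification]\label{th:id}
Suppose that Assumption~\ref{as:design} holds.
\begin{itemize}
\item[(a)] Let $P$ and $Q$ be laws of random analytic functions on $[0,1]$, with $P$ concentrated on a Borel set of Hausdorff dimension less than $J$. If $P$ and $Q$ give the same distribution of a record, then $P=Q$.
\item[(b)] There are mutually singular laws on polynomials of degree at most $J$, each concentrated on a set of dimension $J$ and having moments of all orders, under which $X(T)$ has the same distribution for every $T\in[0,1]^J$.
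\end{itemize}
\end{Theorem}

Part (a) does not restrict the dimension of $Q$. It applies with $J=d+1$ to every analytic random curve that is a locally Lipschitz function of a $d$-dimensional latent vector. Any generator of analytic curves that reproduces the distribution of the sparse records then reproduces the whole law.

\begin{remark}[Role of Analyticity]\it
Infinite differentiability is not enough. Take $J+1$ smooth bumps with disjoint supports and add them with uniformly random signs, conditioned on the product of the signs. The two possible products give different finitely supported laws with the same $J$-dimensional distributions.
\end{remark}

\section{Stability of Sparse Observations}\label{sec:stab}

For uniform bounds we work within a given family $\X$ of curves, which plays the role of the output layer of a generative model.

\begin{asum}[Curve Family]\label{as:family}
The set $\X\subset C([0,1])$ is compact. Its members extend holomorphically to $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<1/B\}$ and satisfy
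\[
\sup_\Omega|x|\le B,\qquad \sup_\Omega|x-y|\le B\|x-y\|,\qquad x,y\in\X.
\]
\end{asum}

The second condition is a Bernstein inequality in the sense of Roytwarf and Yomdin (1997). It bounds the order of tangency between two curves by a constant $K$, which may be much larger than $J$.

\begin{Ex}[Pointwise Flows with an Arbitrary Base]\it
Let $\psi_1,\ldots,\psi_p$ be analytic, and let $(t,z)\mapsto\phi_t(z)$ be analytic with $\partial_z\phi_t>0$. The curves $\phi_t\{\sum_k\theta_k\psi_k(t)\}$, with $\theta$ in a closed ball, satisfy Assumption~\ref{as:family} for some $B$. Indeed, the difference quotients of $\phi_t$ are bounded above on a complex neighborhood and bounded below for real arguments, and all norms on the span of the $\psi_k$ are equivalent. Here $p$ is arbitrary, and a nonlinear $\phi_t$ can produce infinite covariance rank.
\end{Ex}

The next theorem bounds the probability that two distant curves give almost the same record.

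\begin{Theorem}[Stability Inequality]\label{th:stab}
Suppose that Assumption~\ref{as:family} holds, $0<\varepsilon\le1/2$ and $\rho\ge\varepsilon$. Let $\nu$ be a probability measure concentrated on $S\subset\X$, where every subset of $S$ of diameter at most $\rho$ can be covered by $N$ sets of diameter at most $\varepsilon$. Let $\pi$ be a measure on triples $(x,y,T)\in\X^2\times[0,1]^J$ whose $(x,T)$-marginal and $(y,T)$-marginal are both at most $\nu\otimes\mathrm dT$. Then
\[
\pi\Big\{\max_{j\le J}|x(T_j)-y(T_j)|\le\varepsilon,\ \ \rho\le\|x-y\|\le2\rho\Big\}
\le C\log^C(e/\varepsilon)\,\big\{N(\varepsilon/\rho)^J\big\}^c,
\]
where $C$ and $c$ depend only on $B$ and $J$.
\end{Theorem}

Up to logarithms, confusion at distance $\rho$ is thus rare unless $N$ reaches $(\rho/\varepsilon)^J$. This is the threshold for $J$ independent Gaussian measurements, and it does not involve $K$.

Both marginal conditions are needed. The zero curve is matched to within $\varepsilon$, at every $T$, by one of the polynomials $\prod_j(t-\tau_j)^m$ with $\tau$ on a grid of mesh $\varepsilon^{1/m}$, and there are only about $\varepsilon^{-J/m}$ of these. A union bound over competing curves therefore cannot prove the theorem.

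\begin{remark}[Relation to Incidence Geometry]\it
For $J=1$, Theorem~\ref{th:stab} is close to the tangency estimates of Wolff (2000) and Zahl (2023) and to the restricted projection theorem of Gan et al.\ (2024). In particular, the exponent in Lemma~\ref{le:tang} is that of Zahl's bound for tangency rectangles. We prove the weighted form needed here directly. The proof lifts curves to their derivatives, as in Ellenberg et al.\ (2016) and Zahl (2023), and uses polynomial bisection and a count of crossings, as in Guth (2010).
\end{remark}

\section{Completion and Generation}\label{sec:gen}

\subsection{Learning a Generator from Sparse Records}

\begin{asum}[Generative Model]\label{as:gen}
Let $\beta\ge1$, and let $\mathcal G$ be the set of maps $g:[0,1]^d\to\X$ whose H\"older norm of order $\beta$, as maps into $\mathcal L^2$, is at most $B$. We have $X_i=g_0(\xi_i)$, where $g_0\in\mathcal G$ is unknown and the latent vectors $\xi_i$ are independent draws from an unknown density bounded by $B$.
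\end{asum}

For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. We denote the resulting class of laws by $\mathcal P$. The map $g_0$ need not be injective or an immersion, so its image may have folds and self-intersections.

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I_J)$, and define
\[
q_g(v\mid T)=\int_{[0,1]^d}\varphi_\tau\{v-g(\xi)(T)\}\dd\xi.
\]
Algorithm~\ref{alg} selects a generator that is rarely much less likely than any competitor, in the spirit of Yatracos (1985). It then completes each record by posterior sampling and learns the latent distribution from the completions.

\begin{algorithm}[ht]
\caption{Completion and Generation from Sparse Records}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} records $(T_i,Y_i)$, $i\le n$, with $n\ge8$, and a tuning parameter $\Lambda\in[\log n,\sqrt n]$.
\State Set $\eta=(\Lambda^2/n)^{\beta/d}$ and $\tau=\sigma+\Lambda\eta$. Obtain $V_i$ by adding independent $\mathcal N(0,(\tau^2-\sigma^2)I_J)$ noise to $Y_i$.
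\State Take a smallest $\eta$-net $\mathcal G_\eta\subset\mathcal G$ for the distance $\sup_\xi\|g(\xi)-g'(\xi)\|$.
\State Choose $\hat g\in\mathcal G_\eta$ to minimize $\max_{g'\in\mathcal G_\eta}\#\{i:q_{g'}(V_i\mid T_i)>\Lambda q_{g}(V_i\mid T_i)\}$ over $g$.
\State Draw $\hat\xi_i$ from the density proportional to $\varphi_\tau\{V_i-\hat g(\xi)(T_i)\}$, and set $\hat X_i=\hat g(\hat\xi_i)$.
\State Let $\tilde\xi$ follow the histogram of the $\hat\xi_i$ on $\lceil n^{1/d}\rceil^d$ equal cubes.
\State \textbf{Output:} the completed curves $\hat X_i$ and the law $\hat P$ of the synthetic curve $\hat g(\tilde\xi)$.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Rates}

Define
\[
\kappa=\frac{(J-d)_+}{(J-d)_++d/\beta},\qquad r_n=(\sigma+n^{-\beta/d})^\kappa.
\]

\begin{Theorem}[Accuracy of the Completed and Generated Curves]\label{th:up}
Suppose that Assumptions~\ref{as:design}--\ref{as:gen} hold and $J>d$. With probability at least $1-2e^{-n/\Lambda^2}$:
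\begin{itemize}
\item[(a)] all but at most $Cn/\Lambda$ subjects satisfy $\|\hat X_i-X_i\|\le C\Lambda^Cr_n$;
\item[(b)] there is a coupling of $X\sim P$ and $\tilde X\sim\hat P$ under which $\|X-\tilde X\|\le C\Lambda^C(r_n+n^{-1/d})$ with probability at least $1-C/\Lambda$.
\end{itemize}
\end{Theorem}

To state optimality, fix a small $\alpha>0$. The \emph{completion risk} $\mathcal R_n^{\rm comp}$ is the infimum of the radii $\rho$ for which some estimators satisfy
\[
\sup_{P\in\mathcal P}\frac1n\sum_{i=1}^n\mathbb P\big(\|\hat X_i-X_i\|>\rho\big)\le\alpha.
\]
For synthesis we use the trimmed Wasserstein distance (cf.\ \'Alvarez-Esteban et al., 2008),
\[
W_{2,\alpha}(P,Q)=\inf\big\{\E\|X-\tilde X\|^2\I_A\big\}^{1/2},
\]
with the infimum over couplings of $P$ and $Q$ and events $A$ of probability at least $1-\alpha$. The usual distance is $W_2=W_{2,0}\ge W_{2,\alpha}$. The \emph{synthesis risk} is $\mathcal R_n^{\rm syn}=\inf_{\hat P}\sup_{P\in\mathcal P}\E W_{2,\alpha}(P,\hat P)$.

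\begin{Theorem}[Minimax Rates]\label{th:low}
Suppose that Assumptions~\ref{as:design}--\ref{as:gen} hold, and that $\X$ contains all polynomials of degree at most $\max(J,d)$ with coefficients in $[-1/B,1/B]$. There is $\alpha_0=\alpha_0(d,J)>0$ such that, for every $\alpha\in(0,\alpha_0)$, every $\delta>0$ and all sufficiently large $n$,
\begin{align*}
c\,r_n&\le\mathcal R_n^{\rm comp}\le r_n\log^Cn,\\
c_{\alpha,\delta}\big(n^{-1/d}+\sigma^\kappa n^{-\delta}\big)&\le\mathcal R_n^{\rm syn}\le\big(n^{-1/d}+r_n\big)\log^Cn,
\end{align*}
uniformly in $\sigma$ and the design, with $0^0=1$. The lower bound of order $n^{-1/d}$ also holds when the curves are fully observed.
\end{Theorem}

The completion bounds match up to logarithms for all $J,d,\beta,\sigma$. The synthesis bounds have the same exponent whenever $\sigma\ge n^{-\beta/d}$ or $\kappa\beta\ge1$.

\begin{Corollary}[Number of Observations Needed for Synthesis]\label{cor}
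Under the conditions of Theorem~\ref{th:low}, let $\sigma=0$.
\begin{itemize}
\item[(a)] Some generator satisfies $\sup_{P\in\mathcal P}\E W_2(P,\hat P)=O(n^{-c})$ for some $c>0$ if and only if $J\ge d+1$.
\item[(b)] If $\beta>1$ and $J\ge d+d/\{\beta(\beta-1)\}$, then $\mathcal R_n^{\rm syn}$ is of order $n^{-1/d}$ up to logarithms, as it is for fully observed curves.
\end{itemize}
\end{Corollary}

For example, with $d=2$ and $\beta=2$, three exact observations per subject give the same synthesis exponent as the entire trajectory.

\section{Discussions}\label{sec:disc}

We have shown that the dependence structure of functional data can be learned from a bounded number of observations per curve, once that number exceeds the intrinsic dimension. Our model and the Gaussian copula model of Tan and Zhang (2025) are not nested. Theirs allows an infinite-dimensional base with a prescribed form of dependence, while ours allows general dependence in finite intrinsic dimension.

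Several questions remain open. We have not determined the synthesis exponent when $d<J<J^*$ and $\sigma$ is much smaller than $n^{-\beta/d}$, nor the exact exponent for the untrimmed $W_2$. The rates, unlike Theorem~\ref{th:id}, require a given family $\X$ and known $d$ and $\beta$. For a fixed positive noise level, the law is identified but no polynomial rate is possible. Finally, Algorithm~\ref{alg} searches an exponentially large net and carries no privacy guarantee. An efficient flow-based procedure with the same accuracy would be of practical interest.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item \'Alvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., and Matr\'an, C. (2008). Trimmed comparison of distributions. \emph{J. Amer. Statist. Assoc.}, 103.
\item Bara\'nski, K., Gutman, Y., and \'Spiewak, A. (2020). A probabilistic Takens theorem. \emph{Nonlinearity}, 33.
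\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.}, 39.
\item Chae, M., Kim, D., Kim, Y., and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{J. Mach. Learn. Res.}, 24.
\item Chen, D. and M\"uller, H.-G. (2012). Nonlinear manifold representations for functional data. \emph{Ann. Statist.}, 40.
\item Ellenberg, J. S., Solymosi, J., and Zahl, J. (2016). New bounds on curve tangencies and orthogonalities. \emph{Discrete Analysis}.
\item Gan, S., Guo, S., and Wang, H. (2024). A restricted projection problem for fractal sets in $\R^n$. \emph{Camb. J. Math.}, 12.
\item Guth, L. (2010). The endpoint case of the Bennett--Carbery--Tao multilinear Kakeya conjecture. \emph{Acta Math.}, 205.
\item Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity}, 12.
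\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14.
\item Lin, Z. and Yao, F. (2021). Functional regression on the manifold with contamination. \emph{Biometrika}, 108.
\item Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. \emph{Ann. Inst. Fourier}, 47.
\item Schreuder, N., Brunel, V.-E., and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. \emph{Algorithmic Learning Theory}.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12.
\item Stone, A. H. and Tukey, J. W. (1942). Generalized ``sandwich'' theorems. \emph{Duke Math. J.}, 9.
\item Tachella, J., Chen, D., and Davies, M. (2023). Sensing theorems for unsupervised learning in linear inverse problems. \emph{J. Mach. Learn. Res.}, 24.
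\item Tan, J. and Zhang, A. R. (2025). Smooth flow matching for synthesizing functional data. arXiv:2508.13831.
\item Wieck-Sosa, M. and Shalizi, C. R. (2026). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.
\item Wolff, T. (2000). Local smoothing type estimates on $L^p$ for large $p$. \emph{Geom. Funct. Anal.}, 10.
\item Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension: Fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory}, 56.
\item Yao, F., M\"uller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.}, 100.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13.
\item Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.
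\item Zahl, J. (2023). On maximal functions associated to families of curves in the plane. arXiv:2307.05894.
\end{list}}

\appendix
\section{Theoretical Proofs}

Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$. We use the classical fact that, for $f$ bounded and holomorphic on a fixed neighborhood $\Omega'$ of $[0,1]$ and for fixed $m$,
\begin{equation}\label{eq:approx}
\|f-\Pi_Df\|_{C^m}\le Ce^{-cD}\sup_{\Omega'}|f|,\qquad \|\Pi_Df\|_{C^m}\le CD^C\|f\|,\qquad D\ge1,
\end{equation}
with constants depending on $m$ and $\Omega'$. For $z\in\R^J$ and $w\in\R$, put
\[
x_{z,w}(t)=\sum_{j=1}^Jz_jt^{j-1}+wt^J.
\]
Let $v(T)\in\R^J$ be the coefficient vector of $t^J-\prod_j(t-T_j)$. Then
\begin{equation}\label{eq:alias}
x_{z,w}(T)=x_{z+wv(T),0}(T),\qquad |v(T)|_1\le2^J.
\end{equation}
We abbreviate $s=d/\beta$. Lemmas~\ref{le:basic}--\ref{le:tang} are proved in Part~\ref{sec:lem}.

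\subsection{Proof of Theorem~\ref{th:id}}

\begin{proof}
\textbf{(a)} By inner regularity, $P$ is concentrated on a $\sigma$-compact set $S$ of analytic functions with dimension less than $J$. Let $A_k$ be the compact set of functions that are holomorphic and bounded by $k$ within distance $1/k$ of $[0,1]$. Taking $D$ of order $\log(1/\|x-x'\|)$ in \eqref{eq:approx} gives
\begin{equation}\label{eq:holder}
\|x-x'\|_{C^m}\le C_{k,m,\theta}\|x-x'\|^\theta,\qquad x,x'\in A_k,\quad 0<\theta<1.
\end{equation}

Fix an analytic $y$, and let $Z(y)$ be the set of $T$ such that $x(T)=y(T)$ for some $x\in S\setminus\{y\}$. For such $x$ and $T$, each $T_j$ is a zero of finite order of $x-y$. Hence there are integers $k,m_1,\ldots,m_J$ and intervals $I_j\ni T_j$ with rational endpoints such that
\[
x\in A_k,\qquad (x-y)^{(m_j)}(T_j)=0,\qquad |(x-y)^{(m_j+1)}|\ge1/k\ \text{ on }I_j.
\]
If $(x,T)$ and $(x',T')$ satisfy these conditions with the same $k,m_j,I_j$, then
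\[
|T_j-T_j'|\le k|(x-y)^{(m_j)}(T_j')|=k|(x-x')^{(m_j)}(T_j')|.
\]
By \eqref{eq:holder}, $Z(y)$ is covered by countably many images of subsets of $S$ under maps that are H\"older of every order below one. Its dimension is therefore less than $J$, so it is Lebesgue-null.

Gaussian convolution is injective, so the noiseless records also have the same law under $P$ and $Q$. Gluing along this law gives $(X,\tilde X,T)$ with $X(T)=\tilde X(T)$, where each of $X\sim P$ and $\tilde X\sim Q$ is independent of $T$. The set $\{(y,T):T\in Z(y)\}$ is $\sigma$-compact, so Fubini's theorem gives $T\notin Z(\tilde X)$ almost surely. Since $X\in S$, we obtain $X=\tilde X$ almost surely.

\textbf{(b)} Let $b$ be a Schwartz probability density on $\R$ whose characteristic function is supported in $[-1,1]$. By Poisson summation, $\sum_kb(k)=1$ and $\sum_k(-1)^kb(k)e^{ik\theta}=0$ for $|\theta|\le1$. Thus $b(k)\{1\pm(-1)^k\}$ define two laws of an integer $W$, one on even and one on odd integers, whose characteristic functions agree on $[-1,1]$. Let $Z\in\R^J$ be independent of $W$, with a Schwartz density whose characteristic function is supported in $[-2^{-J},2^{-J}]^J$. The characteristic function of $Z+Wv(T)$ is then the same for both laws of $W$. By \eqref{eq:alias}, the two laws of $x_{Z,W}$ have the required properties.
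\end{proof}

\subsection{Proof of Theorem~\ref{th:stab}}

\begin{proof}
Restrict $\pi$ to the event in the theorem. Put $L=\log(e/\varepsilon)$, $\theta=N(\varepsilon/\rho)^J$ and $f=x-y$. We may assume $\theta<1$. We place $x$ and $y$ in a decreasing sequence of common cells. Lemma~\ref{le:tang} forces the masses of these cells to fall quickly, while the covering condition leaves little total mass in very light cells.

\textbf{Choice of scales.} Let $K$ be as in Lemma~\ref{le:basic}. For $j\le J$ and $0\le k\le K$, let $b_{jk}$ be the smallest number $2^i\varepsilon$, $i\ge0$, that is at least $|f^{(k)}(T_j)|$. Then $b_{j0}=\varepsilon$, and there are at most $CL^{KJ}$ possible arrays. We restrict $\pi$ to one of them.

Fix $j$ and put $a(\lambda)=\max_kb_{jk}\lambda^k$. There are $0\le q\le K$, breakpoints $1=\lambda_0>\cdots>\lambda_q>0$ and exponents $m_i\in\{1,\ldots,K\}$ such that $a(\lambda)=b_{jm_i}\lambda^{m_i}$ on $[\lambda_i,\lambda_{i-1}]$ and $a(\lambda_q)=\varepsilon$. Put $a_i=a(\lambda_i)\ge\varepsilon$, and let $\ell_i$ be the largest power of two not exceeding $\lambda_i$. For $i\ge1$ we have $b_{jm_i}>\varepsilon$, and hence $|f^{(m_i)}(T_j)|\ge b_{jm_i}/2$. In the notation of Lemma~\ref{le:basic},
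\begin{equation}\label{eq:scale}
|f|_{T_j,\ell_i}\le a_i,\qquad \ell_i^{m_i}|f^{(m_i)}(T_j)|\ge2^{-K-1}a_i.
\end{equation}
That lemma also gives $a(1)\ge c\rho$, so
\begin{equation}\label{eq:prod}
\prod_{i=1}^q(\ell_i/\ell_{i-1})^{m_i}\le C\prod_{i=1}^q\frac{a_i}{a_{i-1}}\le C\varepsilon/\rho.
\end{equation}

\textbf{Construction of cells.} In $\R^p$, consider the $p+1$ grids of cubes of side $(p+1)h$, shifted along the diagonal by $0,h,\ldots,ph$. Two points at sup-distance less than $h$ share a cube in at least one grid, because each coordinate separates them in at most one grid.

The initial cells are the preimages in $\X$ of such cubes, of side $C\rho$, under the map $\Pi$ of Lemma~\ref{le:basic}. We then pass through the stages $(j,i)$, $i\ge1$, in lexicographic order. At stage $(j,i)$ we record the dyadic interval $I\ni T_j$ of length $\ell_i$, with left endpoint $t_I$, and the cube of side $C$ that contains
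\[
\big(\ell_i^kx^{(k)}(t_I)/a_i\big)_{0\le k\le K}.
\]
By \eqref{eq:scale} and Lemma~\ref{le:basic}, the vectors for $x$ and $y$ are at bounded distance. After splitting $\pi$ into boundedly many further parts, we may therefore fix one grid per stage so that $x$ and $y$ share all their cubes.

The information recorded up to any stage partitions $\X\times[0,1]^J$ into finitely many products $\mathcal C\times\mathcal B$ of a cell and a dyadic box. The pairs $(x,T)$ and $(y,T)$ lie in the same product.

\textbf{Decay of the masses.} Let $M\ge1$. Call a triple exceptional at stage $(j,i)$ if the $\nu$-mass of its new cell exceeds $M(\ell_i/\ell_{i-1})^{m_i}$ times that of its previous cell. Fix a product $\mathcal C\times\mathcal B$ of the previous stage. The $j$th side $I'$ of $\mathcal B$ has length $\ell_{i-1}$. Apply Lemma~\ref{le:tang} on $I'$ to the exceptional triples in this product, with $t=T_j$ and with the measure $(|\mathcal B|/\ell_{i-1})\,\nu|_{\mathcal C}$. Its conditions hold by \eqref{eq:scale}, and it bounds their mass by $CLM^{-1/(K+1)}\nu(\mathcal C)|\mathcal B|$. Summing over products and over the at most $KJ$ stages, all exceptional triples have mass at most $CLM^{-1/(K+1)}$.

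\textbf{Counting the final cells.} For every other triple, \eqref{eq:prod} shows that the final cell has at most $CM^{KJ}(\varepsilon/\rho)^J$ times the mass of the initial cell. The part of $S$ in an initial cell is a union of boundedly many sets of diameter at most $\rho$, and hence of $CN$ sets of diameter at most $\varepsilon$. Each of these meets boundedly many cubes at every stage, because $a_i\ge\varepsilon$. For fixed $T$, at most $CN$ final cells in an initial cell thus have positive mass. The marginal condition now bounds the mass of the nonexceptional triples by $CM^{KJ}\theta$.

Taking $M=\theta^{-1/(2KJ)}$ and summing over the parts of $\pi$ proves the theorem with $c=1/\{2KJ(K+1)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

\begin{proof}
\textbf{(a)} Put $\varepsilon=2\Lambda\tau$, so that $n^{-1/s}\le\varepsilon\le C\Lambda^C(\sigma+n^{-1/s})$. We may assume $\varepsilon\le1/2$, since otherwise the claimed radius exceeds the diameter of $\X$. Then $\log(e/\varepsilon)\le C\Lambda$.

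Choose $g^*\in\mathcal G_\eta$ within $\eta$ of $g_0$. For every $g\in\mathcal G_\eta$ and every subject, draw a completion $X_i^g$ by step 5 with $g$ in place of $\hat g$. We may take $\hat X_i=X_i^{\hat g}$. For a radius $\rho\ge\varepsilon^\kappa$, define the single-subject events
\[
A(g',g)=\{q_{g'}(V\mid T)>\Lambda q_g(V\mid T)\},\qquad
D(g)=A(g^*,g)^c\cap\{\|X^g-g^*(\xi)\|\ge\rho\}.
\]
Let $\mathbb P^*$ denote probability when $V$ is generated from $g^*(\xi)$ in place of $g_0(\xi)$. This changes the joint law for one subject by at most $C\eta/\tau\le C/\Lambda$ in total variation. Under $\mathbb P^*$, the density of $V$ given $T$ is at most $Bq_{g^*}$. Therefore $\mathbb P^*\{A(g',g^*)\}\le B/\Lambda$ for every $g'$.

Let $Q_g$ be the image of the uniform law under $g$. On $A(g^*,g)^c$, the density of $V$ given $T$ is at most $B\Lambda q_g$. On this event, the law of $(X^g,T,V)$ is thus at most $B\Lambda$ times the law under which $X^g\sim Q_g$ is independent of $T$ and $V=X^g(T)+\tau e$. This has two consequences.

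First, by Gaussian tail bounds, outside a part of $A(g^*,g)^c$ of probability at most $C/\Lambda$, both $V-X^g(T)$ and $V-g^*(\xi)(T)$ have all coordinates at most $\Lambda\tau$ in absolute value. The two curves then agree to within $\varepsilon$ at $T$.

Second, the law of $(g^*(\xi),X^g,T)$ on $A(g^*,g)^c$, divided by $2B^2\Lambda$, satisfies the marginal conditions of Theorem~\ref{th:stab} with $\nu=(Q_{g^*}+Q_g)/2$. By Lemma~\ref{le:cover}, at any distance $\rho'\in[\varepsilon,2B]$ we can take $N$ with
\[
N(\varepsilon/\rho')^J\le C\varepsilon^{J-d}(\rho')^{-(J-d+s)}=C(\varepsilon^\kappa/\rho')^{J-d+s}.
\]
Summing the theorem over $\rho'=\rho,2\rho,4\rho,\ldots$ gives
\[
\mathbb P^*\{D(g)\}\le C/\Lambda+C\Lambda^C(\varepsilon^\kappa/\rho)^c.
\]
This is at most $C/\Lambda$ for $\rho=\Lambda^{C'}\varepsilon^\kappa$ with $C'$ large.

All events $A(g',g^*)$ and $D(g)$ therefore have true probability at most $C/\Lambda$. By Lemma~\ref{le:cover}, $\log|\mathcal G_\eta|\le Cn/\Lambda^2$. Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-n/\Lambda^2}$, each of these events occurs for at most $Cn/\Lambda$ subjects. By the definition of $\hat g$, the same then holds for $A(g^*,\hat g)$. Every subject outside $A(g^*,\hat g)\cup D(\hat g)$ satisfies $\|\hat X_i-X_i\|\le\rho+\eta\le C\Lambda^Cr_n$.

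\textbf{(b)} Divide $[0,1]^d$ into at most $n/\Lambda^2$ equal cubes of side at most $2(\Lambda^2/n)^{1/d}$. Apply Hoeffding's inequality to all unions of cubes. With probability at least $1-e^{-n/\Lambda^2}$, the empirical and true cube probabilities of the $\xi_i$ differ by at most $C/\Lambda$ in total variation. As $g_0$ is Lipschitz, all but $C/\Lambda$ of the mass of $P$ can be transported to the empirical law of the $X_i$ over distance at most $C(\Lambda^2/n)^{1/d}$. Next, match $X_i$ with $\hat X_i$ and use (a). Finally, the histogram step moves each $\hat X_i$ by at most $Cn^{-1/d}$. Gluing these three couplings proves (b).
\end{proof}

\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{th:low}]
The upper bounds are trivial for $J\le d$. For $J>d$ they follow from Theorem~\ref{th:up} with $\Lambda=\log n$, since $\X$ is bounded. The lower bounds below hold for every fixed choice of the times. Extra observations can only help, so we may assume $k=J-d\ge0$. By Markov's inequality,
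\begin{equation}\label{eq:markov}
W_{2,\alpha}(P,Q)<h\ \Longrightarrow\ \text{some coupling has }\ \mathbb P\big(\|X-\tilde X\|>h/\sqrt\alpha\big)\le2\alpha.
\end{equation}

\textbf{A generator with many sheets.} Let $q$ be a fixed integer, $R\ge1$ an integer and $O=\{0,1/R,\ldots,(R-1)/R\}^k$. Divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil(qR^k)^{1/d}\rceil$, and label $qR^k$ of them by $(o,a)\in O\times\{1,\ldots,q\}$. Give each labelled cube affine coordinates $u\in[-1/2,3/2]^d$, and call $\{u\in[0,1]^d\}$ its core. The cores have total volume at least $4^{-d}$.

On each labelled cube, take a map $u\mapsto x_{z,w}$ whose coefficients have bounded H\"older norm. Multiply it by a fixed smooth cutoff that equals one on the core and vanishes near the boundary of the cube, and by
\[
r=c_1M^{-\beta}\asymp R^{-k/s}.
\]
Extend the result by zero. For small $c_1$, this defines a member of $\mathcal G$. In the next three steps $\xi$ is uniform.

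\textbf{Completion: the noise term.} Suppose $\sigma>0$ or $k=0$. Take $q=2$, $w_1=0$ and $w_2=2^{-J}/10$. On the core $(o,a)$ use the curve $rx_{z,w_a}$ with $z=(u,o)$. Each of the layers $a=1,2$ has probability $p\ge4^{-d}/2$, and curves in different layers are at distance at least $cr$.

For $k>0$ take $R=\lceil\sigma^{-s/(k+s)}\rceil$, and for $k=0$ take $R=1$. In both cases $r\asymp\sigma^\kappa$. Let $\tilde v$ be $w_2v(T_1)$ with its last $k$ coordinates rounded toward zero to multiples of $1/R$, where $T_1$ is the time vector of subject 1. Since $|\tilde v|_1\le1/10$, the shift $z\mapsto z-\tilde v$ matches at least $9/10$ of the first layer with the second and preserves probability. By \eqref{eq:alias}, matched curves have identical noiseless records if $k=0$. If $k>0$, these records are at distance at most $Cr/R\le\sigma$ for small $c_1$. The laws of the observed records therefore overlap in mass at least $1/2$. Any estimator of $X_1$ thus errs by more than $cr$ with probability at least $9p/20$.

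\textbf{Completion: the sampling term.} Suppose $k>0$. Keep the same two layers, but take $R=\lceil n^{1/(k+s)}\rceil$, so that $r\asymp n^{-\kappa/s}$. Divide each core into $m^d$ small cubes, where $m=\lceil(10n/R^k)^{1/d}\rceil\le CR^{1/\beta}$. On each small cube, replace $o$ by $o+\psi(u)U/R$. Here $\psi$ is a rescaled smooth bump equal to one on $9/10$ of the small cube, and $U$ is drawn uniformly from $[0,1]^k$, independently for each small cube. The H\"older norms stay bounded because $m^\beta/R\le C$. This defines a prior on $\mathcal G$.

Reveal $\xi_2,\ldots,\xi_n$ and the values of $U$ in the small cubes containing them. These cubes make up at most $1/10$ of either layer. Consider the event that $\xi_1$ lies in layer $a$, in an unrevealed small cube, at a point where $\psi=1$. On this event $z=(u,o+U/R)$ has constant density $p$ on a set $Z_a\subset[0,1]^J$ of volume at least $8/10$. By \eqref{eq:alias}, the noiseless record depends only on $z+w_av(T_1)$. The union of $Z_1$ and $Z_2+w_2v(T_1)$ has volume at most $11/10$, so their intersection has volume at least $1/2$. On the intersection the two layers are equally likely. Any estimator of $X_1$ thus errs by more than $cr$ with probability at least $p/2$.

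Both arguments apply to every subject, and together they give $\mathcal R_n^{\rm comp}\ge cr_n$.

\textbf{Synthesis: the noise term.} Suppose $\sigma>0$ or $k=0$. Fix a large $q>k$; constants in this step may depend on $q$. The two lists
\[
w_a^\iota=2+\cos\{(2a+\iota)\pi/q\},\qquad a=1,\ldots,q,\quad \iota\in\{0,1\},
\]
have no common value and have equal power sums of every order below $q$. Let $\chi$ be smooth, compactly supported in $(0,1)^J$, and equal to one on $[1/4,3/4]^J$. For small $\lambda>0$, define $P_\iota$ by using
\[
rx_{z,\lambda\chi(z)w_a^\iota},\qquad z=(u,o),
\]
on the core $(o,a)$. Off the cores the two generators coincide and have no $t^J$ term.

For $R\ge12$, the core curves of $P_0$ with $z\in[1/3,2/3]^J$ have mass at least $4^{-d-J}$ and lie at distance at least $cr\lambda$ from the support of $P_1$. If $4\alpha<4^{-d-J}$, then \eqref{eq:markov} and gluing show that no law is within $c_\alpha r\lambda$ of both $P_0$ and $P_1$ in $W_{2,\alpha}$.

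To compare the records, fix $T$ and a measurable $F$ with $|F|\le1$. Put $\bar F(z)=\E F\{rx_{z,0}(T)+\sigma e\}$ and
\[
\Psi_R(w)=R^{-k}\sum_{o\in O}\int_{[0,1]^d}\big[\bar F\{z+w\chi(z)v(T)\}-\bar F(z)\big]\dd u.
\]
By \eqref{eq:alias}, the expectations of $F(Y)$ under $P_0$ and $P_1$ differ by at most
\[
\Big|q^{-1}\sum_a\{\Psi_R(\lambda w_a^0)-\Psi_R(\lambda w_a^1)\}\Big|.
\]
Let $\Psi(w)$ be the integral of the same integrand over $z\in[0,1]^J$. If $k=0$, then $\Psi_R=\Psi$. If $k>0$, the integrand is compactly supported in the open cube, and its derivatives of order $q$ are bounded by $C(1+r/\sigma)^q$. The grid average differs from the integral by the sum of the Fourier coefficients in $o$ at frequencies in $R\mathbb Z^k\setminus\{0\}$. Hence
\[
|\Psi_R-\Psi|\le C\{(1+r/\sigma)/R\}^q.
\]

For small $|w|$, the map $z\mapsto z+w\chi(z)v(T)$ is a diffeomorphism of the cube. Changing variables gives $\Psi(w)=\int\bar F(z)\{j_w(z)-1\}\dd z$, where $j_w$ is the Jacobian of the inverse map. Thus $|\Psi^{(q)}|\le C$ near zero, uniformly in $F$ and $T$. By Taylor's theorem and the equality of power sums, the total variation distance between the laws of one record is at most
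\[
C\lambda^q+C\{(1+r/\sigma)/R\}^q,
\]
where the second term is absent if $k=0$.

Take $\lambda=cn^{-1/q}$ and, if $k>0$, $R=\lceil Cn^{1/q}\sigma^{-s/(k+s)}\rceil$. The laws of the $n$ records are then at total variation distance at most $1/2$. Le Cam's two-point argument gives
\[
\mathcal R_n^{\rm syn}\ge c_\alpha r\lambda\ge c_\alpha\sigma^\kappa n^{-(1+k/s)/q}.
\]
It remains to choose $q\ge(1+k/s)/\delta$.

\textbf{Synthesis: the sampling term.} Let $g(\xi)(t)=c\sum_{j\le d}\xi_jt^{j-1}$, and reveal all $\xi_i$. Divide $[0,1]^d$ into $2H$ equal cubes, with $10n\le H\le Cn$, and pair them. Independently in each pair, put density two on a uniformly chosen cube and zero on the other. Any $\hat P$ estimates the cube probabilities by projection onto the convex set $g([0,1]^d)$. At least $9/10$ of the pairs contain no observation, so the expected $\ell_1$ error is at least $9/10$. As this error is at most two, it exceeds $3/10$ with probability at least $3/10$.

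On the other hand, suppose $W_{2,\alpha}(P,\hat P)<c_\alpha n^{-1/d}$ with $c_\alpha$ small. By \eqref{eq:markov}, the coupled curves are then assigned to the same cube with probability at least $9/10-2\alpha$. For $\alpha\le1/40$, the $\ell_1$ error is at most $3/10$. This proves $\mathcal R_n^{\rm syn}\ge c_\alpha n^{-1/d}$, even for fully observed curves.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $J\le d$ we have $\kappa=0$, and Theorem~\ref{th:low} excludes every polynomial rate. For $J>d$, Theorem~\ref{th:up}(b) gives
\[
\E W_2^2(P,\hat P)\le C\Lambda^C(r_n+n^{-1/d})^2+C/\Lambda+Ce^{-n/\Lambda^2}.
\]
Taking $\Lambda$ to be a small power of $n$ proves (a). The condition in (b) is equivalent to $\kappa\beta\ge1$, that is, to $r_n\le n^{-1/d}$.
\end{proof}

\subsection{Additional Lemmas}\label{sec:lem}

\begin{Lemma}\label{le:basic}
Under Assumption~\ref{as:family}, there are integers $K,D_0\ge1$, depending only on $B$, with the following properties. Write $\Pi=\Pi_{D_0}$ and $|f|_{t,\ell}=\max_{0\le k\le K}\ell^k|f^{(k)}(t)|$. For $f=x-y$ with $x,y\in\X$, for $0<\ell\le1$, and for $t,t'\in[0,1]$ with $|t-t'|\le\ell$,
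\[
\|f\|_{C^{K+1}}\le C\|f\|,\qquad \ell^K\|f\|\le C|f|_{t,\ell},\qquad |f|_{t',\ell}\le C|f|_{t,\ell},\qquad \|f\|\le2\|\Pi f\|.
\]
\end{Lemma}

\begin{proof}
The first bound is Cauchy's estimate. It suffices to prove the second for $\ell=1$. If it failed for every $K$, there would be holomorphic functions $f_K$ and points $t_K\in[0,1]$ with $\|f_K\|=1$, $\sup_\Omega|f_K|\le B$ and $\max_{k\le K}|f_K^{(k)}(t_K)|\le1/K$. By Montel's theorem, a subsequence would converge to a holomorphic function of norm one with a zero of infinite order, which is impossible. Taylor's theorem gives $|f|_{t',\ell}\le C|f|_{t,\ell}+C\ell^{K+1}\|f\|$, so the third bound follows from the second. The last follows from \eqref{eq:approx}.
\end{proof}

\begin{Lemma}\label{le:cover}
For $\eta\le1$, we have $\log|\mathcal G_\eta|\le C\eta^{-s}$. For $g\in\mathcal G$ and $\varepsilon\le\rho\le2B$, every subset of $g([0,1]^d)$ of diameter at most $\rho$ can be covered by $C\rho^{-s}(\rho/\varepsilon)^d$ sets of diameter at most $\varepsilon$.
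\end{Lemma}

\begin{proof}
By Lemma~\ref{le:basic}, we may replace $g$ by $\Pi g$, which takes values in a fixed Euclidean space. The first claim is then the entropy bound for H\"older balls (Kolmogorov and Tikhomirov, 1959).

For the second, divide $[0,1]^d$ into $C\rho^{-s}$ cubes of side at most $\rho^{1/\beta}$, and rescale one of them to $[0,1]^d$. There $g=p+h$, where $p$ is a Taylor polynomial of degree less than $\beta$, and both the supremum and the Lipschitz constant of $h$ are at most $C\rho$. For a point $y_0$ of the given subset, consider
\[
\big\{\big(u,\{p(u)-y_0\}/\rho\big):u\in[0,1]^d,\ \|p(u)-y_0\|\le C\rho\big\}.
\]
A semialgebraic set of dimension at most $d$ in a fixed ball, defined by boundedly many polynomials of bounded degree, can be covered by $C\zeta^{-d}$ balls of radius $\zeta\le1$. The constant does not depend on the coefficients (Yomdin and Comte, 2004, Chapter 5). Apply this with $\zeta=c\varepsilon/\rho$. On each resulting piece, $p$ and $h$ each vary by at most $\varepsilon/4$. Summing over the cubes proves the claim.
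\end{proof}

The next lemma says that a nontrivial set cannot be nearly invariant along the translates of two curves whose difference spans all directions.

\begin{Lemma}\label{le:cross}
For $1\le m\le K$ and $A\ge1$, there are $R,c_0>0$ with the following property. Let $F_0$ be a polynomial of degree at most $K$ such that $\max_{k\le K}|F_0^{(k)}(u_0)|\le A$ and $|F_0^{(m)}(u_0)|\ge1/A$ for some $u_0\in[0,1]$. Let $\|F-F_0\|_{C^{K+1}}\le c_0$ and $\gamma=(F,F',\ldots,F^{(m-1)})$. Suppose a Borel set $E\subset[0,1]\times\R^m$ contains exactly half the volume of
\[
\{(u,b(u)+z):u\in[0,1],\ z\in[0,1]^m\}
\]
for some continuous $b:[0,1]\to[-A,A]^m$. Let $p_0$ and $p_1$ be the volumes of the sets of $z\in[-R,R]^m$ for which $u\mapsto\I_E(u,z)$ and $u\mapsto\I_E(u,z+\gamma(u))$, respectively, are nonconstant. Then $p_0+p_1\ge c_0$.
\end{Lemma}

\begin{proof}
Constants here depend only on $K$ and $A$. Since $F_0$ has degree at least $m$, the polynomials $F_0',\ldots,F_0^{(m)}$ are linearly independent. By compactness of the set of admissible $F_0$, for small $c_0$ there are $u_1,\ldots,u_m\in[1/4,3/4]$ with $|\det(\gamma'(u_1),\ldots,\gamma'(u_m))|\ge c$. The $C^2$ norm of $\gamma$ is bounded. By the inverse function theorem, the sums $\sum_{i\le m}\gamma(u_i')$, $u_i'\in[0,1]$, therefore cover a ball of radius $c$. It follows that every $w\in[-2A-1,2A+1]^m$ is a sum of at most $C$ increments $\gamma(u)-\gamma(u')$.

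Put $h(z)=\I_E(0,z)$ and $p=p_0+p_1$, and take $R$ large. For fixed $u,u'$ and all $z\in[-R/2,R/2]^m$ outside a set of volume $2p$,
\[
h(z)=\I_E(u',z)=\I_E(u,z+\gamma(u)-\gamma(u'))=h(z+\gamma(u)-\gamma(u')).
\]
Chaining this identity shows that, for each $w$ as above, $h(z+w)=h(z)$ for all $z\in\mathcal D=[-A,A+1]^m$ outside a set of volume $Cp$. Integrating over $w$, the set $\{(z,z')\in\mathcal D^2:h(z)\ne h(z')\}$ has volume at most $Cp$. So $h$ is constant on $\mathcal D$ outside volume $Cp$, and the same holds for $\I_E$ on $[0,1]\times\mathcal D$. The halved region lies in $[0,1]\times\mathcal D$ and has volume one. Hence $Cp\ge1/2$.
\end{proof}

\begin{Lemma}\label{le:tang}
Let $1\le m\le K$, $A\ge1$, $0<\varepsilon\le1/2$, $a\ge\varepsilon$ and $w>0$. Let $\ell\le\ell'\le1$ be powers of two, $I'\subset[0,1]$ a dyadic interval of length $\ell'$, and $\nu$ a finite measure on $\X$. For each dyadic $I\subset I'$ of length $\ell$, suppose $\X$ is partitioned into finitely many Borel cells within which $|x-y|_{t_I,\ell}\le Aa$.

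Let $\pi$ be a measure on $\X^2\times I'$ whose $(x,t)$- and $(y,t)$-marginals are at most $\nu\otimes\mathrm dt$. Suppose that, $\pi$-almost everywhere, $x$ and $y$ share a cell for the interval $I\ni t$, this cell has mass at least $w\nu(\X)$, and
\[
\ell^m|(x-y)^{(m)}(t)|\ge a/A.
\]
Then the total mass of $\pi$ satisfies
\[
|\pi|\le C\log(e/\varepsilon)\,\big\{(\ell/\ell')^m/w\big\}^{1/(m+1)}\,\nu(\X)\,\ell',
\]
where $C$ depends only on $A$ and $B$.
\end{Lemma}

\begin{proof}
We may assume $w\le1$. Since $|\pi|\le\nu(\X)\ell'$, we may also assume that $\ell$ is below a small constant. By \eqref{eq:approx}, choose $D\le C\log(e/\varepsilon)$ so that $\tilde x=\Pi_Dx$ is within $c'\varepsilon$ of $x$ in $C^{K+1}$ for all $x\in\X$, with $c'$ small. Lift each curve to
\[
\Gamma_x(t)=\big(\ell^k\tilde x^{(k)}(t)/a\big)_{0\le k<m}\in\R^m.
\]

For each $I$ and each cell of mass at least $w\nu(\X)$, choose a member $x_0$ and form the region
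\[
\{(t,\Gamma_{x_0}(t)+z):t\in I,\ z\in[0,1]^m\}.
\]
There are at most $M=\ell'/(\ell w)$ regions. By the polynomial ham sandwich theorem (Stone and Tukey, 1942), there is a nonzero polynomial $H$ on $\R^{m+1}$, of degree at most $CM^{1/(m+1)}$, such that $\{H>0\}$ contains exactly half of each region.

Let $R$ be given by Lemma~\ref{le:cross}, with $A$ enlarged by a constant factor. Let $p(x,I)$ be the volume of the set of $z\in[-R,R]^m$ for which $\I\{H(t,\Gamma_x(t)+z)>0\}$ is nonconstant as $t$ ranges over the closure of $I$. For fixed $z$, $H(t,\Gamma_x(t)+z)$ is a polynomial in $t$ of degree at most $CDM^{1/(m+1)}$. Either it vanishes identically, or every interval on which the indicator changes contains one of its roots. Therefore
\begin{equation}\label{eq:bezout}
\sum_Ip(x,I)\le CDM^{1/(m+1)},\qquad x\in\X.
\end{equation}

Now take a triple $(x,y,t)$ satisfying the hypotheses, and put $F(u)=(\tilde y-\tilde x)(t_I+\ell u)/a$. Let $F_0$ be the degree-$K$ Taylor polynomial of $(y-x)(t_I+\ell u)/a$ at $u_0=(t-t_I)/\ell$. By Lemma~\ref{le:basic}, its derivatives at $u_0$ are bounded by $CA$, and by hypothesis the $m$th is at least $1/A$ in absolute value. The same lemma gives
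\[
\|F-F_0\|_{C^{K+1}}\le2c'+C\ell^{K+1}\|y-x\|/a\le2c'+CA\ell\le c_0.
\]
Apply Lemma~\ref{le:cross} with
\[
E=\{(u,z):H(t_I+\ell u,\Gamma_x(t_I+\ell u)+z)>0\},\qquad b(u)=(\Gamma_{x_0}-\Gamma_x)(t_I+\ell u).
\]
Here $b$ is bounded by Lemma~\ref{le:basic}, and $\gamma(u)=(\Gamma_y-\Gamma_x)(t_I+\ell u)$. We obtain $p(x,I)+p(y,I)\ge c_0$. Integrating with respect to $\pi$, and using both marginal conditions and \eqref{eq:bezout},
\[
c_0|\pi|\le2\ell\int\sum_Ip(x,I)\dd\nu(x)\le C\ell DM^{1/(m+1)}\nu(\X).
\]
Substituting $M=\ell'/(\ell w)$ completes the proof.
\end{proof}

\end{document}
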